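# A square-root law for finite-dimensional approximations of Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Bayes Regression (PBR) and its optimal correction $h^o$ approximate Gaussian process (GP) regression using $m$ eigenfunctions, and both see the targets only through $m$ linear statistics. We determine how much worse they can be than the best predictor in the same space. Over all covariances, input distributions, sample sizes and model orders with signal-to-noise ratio $\rho$, the worst-case loss is of exact order $\rho\log\rho$ for PBR and $\sqrt{\rho\log\rho}$ for $h^o$. Even before the detaching point, $h^o$ can lose a factor of the latter order, and the worst case for PBR is $(1/4+o(1))\rho$. We give a rule for choosing $m$ that holds for every bounded covariance.

## 1 Introduction

A standard way to avoid the $O(n^3)$ cost of GP regression on $n$ observations is to work in the span $\mathcal M$ of the first $m$ eigenfunctions of the covariance. PBR (Zhu et al., 1997) does so by deleting the other eigenfunctions from the prior, and costs $O(m^2n)$. Ferrari Trecate, Williams and Opper (1999) derived two improvements. The first, $g^o$, is the best predictor in $\mathcal M$, but is as expensive as the GP predictor $\hat f$. The second, $h^o$, costs $O(n^2m)$ and is the best one that uses the same $m$ statistics as PBR. They argued that PBR and $h^o$ follow the GP learning curve up to a *detaching point* $\bar n=\sigma^2/\lambda_m$.

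All three predictors pay for the discarded eigenvalues, whose sum we call $\tau$. We ask how much more PBR and $h^o$ can pay. Let $\varepsilon_s$ be the error of a predictor $s$ in excess of the noise variance $\sigma^2$, let the prior variance be at most 1, and put $\rho=1/\sigma^2$. We prove the following.

1. For every covariance, input distribution, $n$ and $m$,
$$\sqrt{\varepsilon_{\rm PBR}}\le\sqrt{\varepsilon_{\hat f}}+\sqrt{(3+\rho\log(1+\rho))\,\tau}.\tag{1}$$

2. Suppose $\tau$ is at most a fraction $\eta$ of $\varepsilon_{g^o}$. The worst-case error relative to $g^o$ is then of exact order $1+\eta\rho\log\rho$ for PBR, and of the square root of this order for $h^o$. PBR with a larger noise parameter attains the square root at cost $O(m^2n)$.

3. Before the detaching point, $g^o$ is within a factor 2 of $\hat f$. The worst-case factor is of order $\sqrt{\rho\log\rho}$ for $h^o$ and is $(1/4+o(1))\rho$ for PBR.

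The best earlier bound we know in this generality follows from the leave-one-out inequality of Zhang (2003). Applied to the discarded part of the process, it gives $\varepsilon_{\rm PBR}\le\varepsilon_{\hat f}+(1+\rho)^2\tau$. The factor $(1+\rho)^2$ also appears in Mourtada and Rosasco (2022). For $h^o$, Theorem 6 of Ferrari Trecate et al. yields a loss of at most $1+\rho$, and Zhang's inequality with a tuned noise parameter yields $O(\rho^{2/3})$. Other guarantees assume uniformly bounded eigenfunctions (Pillonetto et al., 2019) or need $n\tau/\sigma^2$ to be small (Burt et al., 2020).

Conditioning on linear statistics of the targets has also been studied by Wenger et al. (2022), Cazelles and Tobar (2026) and Arora and Geoga (2026). We know of no earlier determination of the worst-case loss of PBR or $h^o$.

## 2 Problem statement

We observe $t_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$. The $x_i$ have distribution $p$ on an arbitrary input space, the $\epsilon_i$ are $N(0,\sigma^2)$, and $f$ is a zero-mean GP. All of these are independent. The covariance of $f$ is
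$$C(x,y)=\sum_k\lambda_k\varphi_k(x)\varphi_k(y),\qquad C(x,x)\le1,$$
with $\lambda_1\ge\lambda_2\ge\cdots$ and $\varphi_k$ orthonormal in $L^2(p)$. A *problem* is a choice of $C,p,n,m$ with $\lambda_m>0$. Throughout,
$$\rho=1/\sigma^2\ge2,\qquad \ell=\log(1+\rho),\qquad\tau=\sum_{k>m}\lambda_k .$$

Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $\psi(x)=(\sqrt{\lambda_k}\varphi_k(x))_{k\le m}$. Then $|\psi|\le1$, $\mathrm E\,\psi\psi'=\Lambda$, and
$$f(x)=\psi(x)'w+r(x),\qquad w\sim N(0,I_m),$$
where the discarded part $r$ is independent of $w$. Write $\bar x$ and $\bar t$ for the inputs and targets. Let $\Psi$ have rows $\psi(x_i)'$, let $S=\Psi'\Psi$, and let $R$ be the covariance matrix of $(r(x_i))_{i\le n}$ given $\bar x$.

The excess error of a predictor is $\varepsilon_s=\mathrm E\|f-s\|^2_{L^2(p)}$, where the expectation includes $\bar x$. For $s=\psi'\hat w$,
$$\varepsilon_s=\tau+\mathrm E\,(w-\hat w)'\Lambda(w-\hat w).$$

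**Definition 1** *The predictors $g^o$, $h^o$ and $b_\kappa$ are given respectively by*
$$\hat w=\mathrm E[w\mid\bar x,\bar t\,],\qquad \hat w=\mathrm E[w\mid\bar x,\Psi'\bar t\,],\qquad\hat w=(S+\kappa I)^{-1}\Psi'\bar t .$$
*PBR is $b=b_{\sigma^2}$.*

These agree with the matrix formulas of Ferrari Trecate et al. wherever those are defined. Conditional means minimize squared error, so $\varepsilon_{\hat f}\le\varepsilon_{g^o}\le\varepsilon_{h^o}\le\varepsilon_{b_\kappa}$.

**Definition 2** *For $0<\eta\le1$, the worst-case loss $\Gamma_s(\rho,\eta)$ is the supremum of $\varepsilon_s/\varepsilon_{g^o}$ over all problems with $\tau\le\eta\,\varepsilon_{g^o}$.*

When $\eta=1$, every problem is included.

We write $\preceq$ for the semidefinite order and $M_+$ for the positive part of a symmetric matrix. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 3 Worst-case loss of finite-dimensional models

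We need three lemmas. The first concerns
$$\varepsilon_0=\mathrm E\,\mathrm{Tr}\left[\Lambda(I+\rho S)^{-1}\right],$$
the error that would remain if $r$ were known. It is essentially the lower bound of Opper and Vivarelli (1999).

**Lemma 3** *For every problem,*
$$\sum_{k\le m}\frac{\lambda_k}{1+\rho n\lambda_k}\le\varepsilon_0\le\varepsilon_{g^o}-\tau\le\varepsilon_{\hat f}-\sum_{k>m}\frac{\lambda_k}{1+\rho n\lambda_k}.$$

**Proof.** The $k$th diagonal entry of $(I+\rho S)^{-1}$ is at least $1/(1+\rho S_{kk})$, and $\mathrm ES_{kk}=n\lambda_k$. Jensen's inequality gives the first claim. The second holds because revealing $r$ can only reduce the posterior covariance of $w$.

For the third, $g^o$ is the projection of $\hat f$ on $\mathcal M$, so the first $m$ modes contribute $\varepsilon_{g^o}-\tau$ to $\varepsilon_{\hat f}$. For $k>m$, revealing all other coefficients leaves the coefficient of $\varphi_k$ with variance $\lambda_k/(1+\rho\lambda_k\sum_i\varphi_k(x_i)^2)$. Apply Jensen's inequality again. □

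The next lemma bounds the population matrix $n\Lambda$ by the sample matrix $S$, up to a remainder that is small compared with the error itself.

**Lemma 4** *There is a random matrix $N\succeq0$, depending on $\bar x$, such that*
$$n\Lambda\preceq2S+4\ell I+2N,\qquad(1+n\lambda_{m+1})\,\mathrm E\|N\|_F^2\le\frac{8n\varepsilon_0}{\rho}.$$

**Proof.** Put $Z=\frac n2\Lambda-S$ and $N=(Z-2\ell I)_+$. The first inequality is immediate.

For independent random symmetric matrices $X_i$, Lemma 3.4 of Tropp (2012) states that
$$\mathrm E\,\mathrm{Tr}\exp\sum_iX_i\le\mathrm{Tr}\exp\sum_i\log\mathrm Ee^{X_i}.$$
We apply it to the constant matrix $\frac n2\Lambda$ and the matrices $-\psi(x_i)\psi(x_i)'$. Since $|\psi|\le1$,
$$\log\mathrm Ee^{-\psi\psi'}\preceq\mathrm Ee^{-\psi\psi'}-I\preceq-(1-e^{-1})\Lambda .$$
With $y_k=n\lambda_k$, and using $\frac12-e^{-1}>\frac18$, we obtain $\mathrm E\,\mathrm{Tr}\,e^Z\le\sum_{k\le m}e^{-y_k/8}$.

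This sum counts even the smallest eigenvalues with weight about 1. To discount them we adapt a device of Minsker (2017) and use $\phi(z)=e^z-(1+z)_+\ge0$. By convexity,
$$\mathrm E\,\mathrm{Tr}(I+Z)_+\ge\sum_{k\le m}(1+\mathrm EZ_{kk})_+=\sum_{k\le m}(1-y_k/2)_+ .$$
Therefore
$$\mathrm E\,\mathrm{Tr}\,\phi(Z)\le\sum_{k\le m}\min\{y_k/2,\ e^{-y_k/8}\}.$$

For all $y\ge0$,
$$(1+y)\min\{y/2,e^{-y/8}\}\le4\min\{1,y\}\le\frac{4(1+\rho)y}{1+\rho y}.$$
As $n\lambda_{m+1}\le y_k$ for $k\le m$, Lemma 3 gives
$$(1+n\lambda_{m+1})\,\mathrm E\,\mathrm{Tr}\,\phi(Z)\le4(1+\rho)n\varepsilon_0 .$$
Finally, $\phi(2\ell+u)\ge e^{2\ell}u^2/2$ for $u\ge0$. Hence $\|N\|_F^2\le2(1+\rho)^{-2}\,\mathrm{Tr}\,\phi(Z)$, and the result follows. □

**Lemma 5** *Let $\kappa>0$ and $A=(S+\kappa I)^{-1}\Psi'$. For every $n\times n$ matrix $Q\succeq0$,*
$$n\,\mathrm{Tr}[\Lambda AQA']\le\Big(2+\frac\ell\kappa\Big)\mathrm{Tr}\,Q+\frac1{2\kappa}\|N\|_F\|Q\|_F .$$

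**Proof.** The singular value decomposition of $\Psi$ gives $A'SA\preceq I$ and $\|A\|^2\le1/(4\kappa)$. Substitute the first inequality of Lemma 4, and use $\mathrm{Tr}[NAQA']\le\|A\|^2\|N\|_F\|Q\|_F$. □

**Theorem 6** *For every problem and every $\kappa\ge\sigma^2$,*
$$\varepsilon_{b_\kappa}\le\kappa\rho\,\varepsilon_0+\Big(3+\frac\ell\kappa\Big)\tau+\sqrt{2\rho\,\varepsilon_0\tau}.\tag{2}$$
*In particular, (1) holds.*

**Proof.** Given $\bar x$, the covariance of $w-\hat w$ is
$$(\kappa^2I+\sigma^2S)(S+\kappa I)^{-2}+ARA'.\tag{3}$$
The first term is at most $\kappa(S+\kappa I)^{-1}\preceq\kappa\rho(I+\rho S)^{-1}$, so it contributes at most $\kappa\rho\varepsilon_0$ to the error.

For the second term, note that $0\le R_{ii}\le1$, that $\mathrm ER_{ii}=\tau$, and that
$$\mathrm ER_{ij}^2=\sum_{k>m}\lambda_k^2\le\lambda_{m+1}\tau\qquad(i\ne j).\tag{4}$$
Thus $\mathrm E\,\mathrm{Tr}R=n\tau$ and $\mathrm E\|R\|_F^2\le n\tau(1+n\lambda_{m+1})$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality give
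$$\mathrm E\,\mathrm{Tr}[\Lambda ARA']\le\Big(2+\frac\ell\kappa\Big)\tau+\frac1\kappa\sqrt{\frac{2\varepsilon_0\tau}\rho}.$$
Adding $\tau$ and using $1/\kappa\le\rho$ proves (2).

For $\kappa=\sigma^2$, the right side of (2) is at most $\big(\sqrt{\varepsilon_0}+\sqrt{(3+\rho\ell)\tau}\big)^2$, because $\ell\ge1$. Since $\varepsilon_0\le\varepsilon_{\hat f}$, this proves (1). □

**Theorem 7** *There is a universal $c>0$ such that, for all $\rho\ge2$ and $0<\eta\le1$, with $\chi=\eta\rho\ell$,*
$$c(1+\chi)\le\Gamma_b(\rho,\eta)\le4(1+\chi),\qquad c\sqrt{1+\chi}\le\Gamma_{h^o}(\rho,\eta)\le7\sqrt{1+\chi}.$$
*The last upper bound also holds for $b_\kappa$ with $\kappa=\sigma^2\sqrt{1+\chi}$.*

**Proof.** Divide (2) by $\varepsilon_{g^o}$ to get
$$\frac{\varepsilon_{b_\kappa}}{\varepsilon_{g^o}}\le\kappa\rho+3\eta+\frac\chi{\kappa\rho}+\sqrt{2\chi}.$$
We have $\eta\le\min\{1,\chi/2\}$. The choices $\kappa\rho=1$ and $\kappa\rho=\sqrt{1+\chi}$ then give the upper bounds.

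Both losses are at least 1, so the lower bounds need proof only when $\chi$, and hence $\rho$, exceeds a fixed constant. They then follow from Lemmas 9 and 10 in Section 5. □

**Remark.** The lower bound for $h^o$ applies to every predictor, linear or not, that sees the targets only through $\Psi'\bar t$. The error of such a predictor on the first $m$ modes is at least $\varepsilon_{h^o}-\tau$, which is the quantity bounded in Lemma 10.

## 4 Choosing $m$

Say that a problem is *undetached* if $n\lambda_{m+1}\le\sigma^2$. This includes every $n$ up to the detaching point.

**Theorem 8** *In every undetached problem,*
$$\varepsilon_{g^o}\le2\varepsilon_{\hat f},\qquad\varepsilon_{h^o}\le14\sqrt{1+\rho\ell}\;\varepsilon_{\hat f},\qquad\varepsilon_b\le\Big(\frac\rho4+\sqrt{\rho\ell}+5\Big)\varepsilon_{\hat f}.$$
*As $\rho\to\infty$, the order of the second bound and the constant $1/4$ in the third are optimal. This remains true if $n\lambda_m/\sigma^2$ is required to be arbitrarily small.*

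**Proof.** Lemma 3 gives $\varepsilon_{\hat f}\ge\varepsilon_{g^o}-\tau/2\ge\varepsilon_{g^o}/2$. This is the first bound, and Theorem 7 with $\eta=1$ then gives the second.

For the third, fix $\delta>0$ and write $R=R_0+R_1$ with $R_1=(R-(1+\delta)I)_+$. We treat the two parts separately in (3).

*The part $R_1$.* The matrix $R-I$ is dominated by the off-diagonal part of $R$. By Weyl's monotonicity theorem and (4),
$$\mathrm E\|(R-I)_+\|_F^2\le n^2\lambda_{m+1}\tau\le n\tau/\rho .$$
Since $(u-\delta)_+\le u^2/(4\delta)$, we get $\mathrm E\,\mathrm{Tr}R_1\le n\tau/(4\delta\rho)$. Also $\mathrm E\|R_1\|_F^2\le n\tau/\rho$. Lemmas 4 and 5 with $\kappa=\sigma^2$ now give
$$\mathrm E\,\mathrm{Tr}[\Lambda AR_1A']\le\frac{\ell\tau}{2\delta}+\sqrt{2\varepsilon_0\tau}.$$

*The rest of (3).* We use the matrix Kantorovich inequality (Marshall and Olkin, 1990). If $0<\alpha I\preceq V\preceq\beta I$ and $T$ has full column rank, then
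$$(T'T)^{-1}T'VT(T'T)^{-1}\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}(T'V^{-1}T)^{-1}.$$
Take
$$T=\begin{bmatrix}\Psi\\ \sigma I_m\end{bmatrix},\qquad V=\begin{bmatrix}\sigma^2I_n+R_0&0\\0&\sigma^2I_m\end{bmatrix},\qquad\alpha=\sigma^2,\quad\beta=\sigma^2+1+\delta .$$
The left side is (3) with $R_0$ in place of $R$. The constant is at most $1+(1+\delta)\rho/4$. Since $R_0\preceq R$,
$$(T'V^{-1}T)^{-1}\preceq\big(I+\Psi'(\sigma^2I+R)^{-1}\Psi\big)^{-1}=\mathrm{Cov}(w\mid\bar x,\bar t).$$

Adding the two parts,
$$\varepsilon_b\le\tau+\Big(1+\frac{(1+\delta)\rho}4\Big)(\varepsilon_{g^o}-\tau)+\frac{\ell\tau}{2\delta}+\sqrt{2\varepsilon_0\tau}.$$
Now use $\varepsilon_0\le\varepsilon_{g^o}-\tau\le\varepsilon_{\hat f}$ and $\tau\le2\varepsilon_{\hat f}$, and take $\delta=2\sqrt{\ell/\rho}$.

Optimality follows from Lemmas 10 and 11 and the remark after them. □

No bound on $n\lambda_m/\sigma^2$ therefore guarantees a loss that stays bounded as the noise decreases. A bound on the discarded sum does. By (1) and Lemma 3, if $m$ satisfies
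$$\sum_{k>m}\lambda_k\le\frac{\delta^2}{3+\rho\ell}\sum_{k\ge1}\frac{\lambda_k}{1+\rho n\lambda_k},$$
then $\varepsilon_{h^o}\le\varepsilon_b\le(1+\delta)^2\varepsilon_{\hat f}$. This rule uses only $n$, $\sigma^2$ and the eigenvalues.

The factor $\rho\ell$ has the right order in the following sense. The condition $\tau\le\eta\varepsilon_{\hat f}$, with $\eta\le1$, keeps the worst case of $\varepsilon_{h^o}/\varepsilon_{\hat f}$ bounded if and only if $\eta\rho\ell$ is bounded. Sufficiency is (1). Necessity follows from Theorem 7, because $\tau\le\frac\eta2\varepsilon_{g^o}$ implies $\tau\le\eta\varepsilon_{\hat f}$.

## 5 Extremal examples

Both constructions perturb the model of independent values at finitely many inputs, which Sollich and Halees (2002) used to study the limits of eigenvalue bounds. A few inputs go unsampled, and the values there must be inferred from weak, indirect evidence. Below, $n_j$ is the number of observations at input $j$, and
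$$v_j=\frac{\sigma^2}{\sigma^2+n_j}\le\mathbf 1\{n_j=0\}+\frac{2\sigma^2}{n_j+1}.$$
If $n_j$ is binomial with mean $K$, it follows that
$$\mathrm Ev_j\le e^{-K}+2\sigma^2/K.\tag{5}$$

The first example is a stationary process on a cycle, with uniform inputs and only one eigenfunction discarded.

**Lemma 9** *For all large $\rho$ and all $0<\eta\le1$, there is a problem with*
$$\tau\le\eta\varepsilon_{g^o},\qquad\varepsilon_{g^o}\le\frac4{\rho\log\rho},\qquad\varepsilon_b\ge\frac\eta{700}.$$

**Proof.** Let $d=\lceil\rho\log\rho\rceil$, $n=\lceil d\log d\rceil$ and $m=d-1$. Let $p$ be uniform on $\mathbb Z/d\mathbb Z$, and let
$$C(x,y)=\delta_{xy}-\frac{1-\eta/2}d.$$
Functions with sum zero have eigenvalue $1/d$. The constants have eigenvalue $\tau=\eta/(2d)$, so $r$ is a random constant of variance $\tau$. Put $U=\sum_jv_j$. By (5), $\mathrm EU\le3+o(1)$.

The covariance is dominated by $\delta_{xy}$, for which the posterior variance at $j$ is $v_j$. Hence
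$$\varepsilon_{g^o}\le\tau+\varepsilon_{\hat f}\le\tau+\mathrm EU/d\le4/d.$$
By Lemma 3, $\varepsilon_{g^o}\ge(d-1)/(d+\rho n)=(1+o(1))/d$. Thus $\tau\le\eta\varepsilon_{g^o}$.

PBR is linear, so its error is at least the part caused by $r$. When all targets equal 1, it minimizes
$$\sum_jn_j(1-b(j))^2+\sigma^2\sum_jb(j)^2\quad\text{subject to}\quad\sum_jb(j)=0 .$$
A Lagrange multiplier gives $1-b(j)=dv_j/U$. Consequently
$$\varepsilon_b\ge\frac\tau d\,\mathrm E\sum_j\frac{d^2v_j^2}{U^2}\ge\frac\eta{200}\,\mathrm P(U\le10\text{ and some }n_j=0).$$
The coupon collector's limit law gives $\mathrm P(\text{some }n_j=0)\to1-e^{-1}$. Markov's inequality gives $\mathrm P(U>10)\le0.3+o(1)$. The last probability is therefore eventually above $0.3$. □

**Remark.** Here $r$ has constant variance $\tau=o(\sigma^2)$. The diagonal correction of Snelson and Ghahramani (2006), applied to these basis functions, only replaces $\sigma^2$ by $\sigma^2+\tau$. The same proof shows that it can also lose a factor of order $\rho\log\rho$.

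The second example mixes sparse and dense feature vectors. Mixtures of this type were used for a different least-squares lower bound by Vaškevičius and Zhivotovskiy (2023).

Fix $K,\nu_1>0$, $\nu_0\ge0$ and $0<a<1$, and put $\nu=\nu_0+\nu_1$ and $q=e^{-K}$. There are three kinds of input, with $p$ uniform within each kind.

| Input | Total probability | Value of $f$ |
|---|---|---|
| $j\in\{1,\dots,d\}$ | $K/(K+\nu)$ | $w_j$ |
| $\xi\in\{\pm1\}^d$ | $\nu_0/(K+\nu)$ | $\xi'w/\sqrt d$ |
| $(\xi,\omega)\in\{\pm1\}^d\times\{\pm1\}$ | $\nu_1/(K+\nu)$ | $\sqrt{1-a}\,\xi'w/\sqrt d+\sqrt a\,\omega z_\xi$ |

The $w_j$ and $z_\xi$ are independent standard normal variables, so $C(x,x)=1$. The functions multiplying them are mutually orthogonal, and hence are eigenfunctions. Take $d$ large, $m=d$ and $n=\lceil(K+\nu)d\rceil$. Then
$$\tau=\frac{a\nu_1}{K+\nu},\qquad\Lambda=\frac{1-\tau}dI,\qquad\lambda_{m+1}=2^{-d}\tau .$$
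In particular, the problem is undetached.

Let $J=\{j:n_j=0\}$ and $\Delta=\mathrm{diag}(n_j)_{j\notin J}$. Let $\Xi$ consist of the rows of $\Psi$ of the second and third kinds. Split its columns as $\Xi=[X\ \ Y]$, with $X$ indexed by $J$. Let $X_0$ and $X_1$ be the rows of $X$ of the second and third kinds.

As $d\to\infty$, the following hold in probability.

- There are $\nu_0d+o(d)$ inputs of the second kind and $\nu_1d+o(d)$ of the third. No $\xi$ is repeated, so $R$ equals $aI$ on the third kind and vanishes elsewhere.
- The empirical law of the $n_j$ tends to Poisson$(K)$. In particular, $|J|/d\to q$.
- An $\alpha d\times\beta d$ matrix of independent signs divided by $\sqrt d$ has largest singular value tending to $\sqrt\alpha+\sqrt\beta$. If $\alpha>\beta$, its smallest tends to $\sqrt\alpha-\sqrt\beta$ (Bai and Yin, 1993). We apply this to blocks of $\Xi$, conditionally on the counts.

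Our parameters will satisfy $K\to\infty$ and $\nu\to0$ as $\rho\to\infty$. From now on, $o(1)$ refers to letting $d\to\infty$ first and $\rho\to\infty$ second. Exceptional events can be ignored: dropping them preserves lower bounds, and the excess error of $g^o$ given $\bar x$ never exceeds 1.

Separate the columns of $Y$ according to whether $n_j\ge K/2$. With $\pi_K=\mathrm P(\mathrm{Poisson}(K)<K/2)$, this gives
$$\|Y\Delta^{-1}Y'\|\le\frac2K(1+\sqrt\nu)^2+(\sqrt{\pi_K}+\sqrt\nu)^2+o(1)=o(1).\tag{6}$$

We have $S=\mathrm{diag}(0,\Delta)+\Xi'\Xi$, which is invertible when $X$ has full column rank. Block elimination then shows that, for $\kappa\ge0$, the rows of $(S+\kappa I)^{-1}\Xi'$ indexed by $J$ form the matrix
$$B_\kappa=(\kappa I+X'GX)^{-1}X'G,\qquad G=\big(I+Y(\Delta+\kappa I)^{-1}Y'\big)^{-1}.\tag{7}$$
Here $G\preceq I$, and $\|I-G\|=o(1)$ by (6).

**Lemma 10** *For all large $\rho$ and all $\eta\le1$ with $\chi=\eta\rho\ell\ge225$, there is an undetached problem with*
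$$\tau\le\eta\varepsilon_{g^o},\qquad\varepsilon_{g^o}\le3\sigma^2,\qquad\varepsilon_{h^o}-\tau\ge\frac{\sigma^2\sqrt\chi}{6000}.$$

**Proof.** Take $a=q=\sigma^2\sqrt\chi/15$ and $\nu_0=\nu_1=4q$. Then $\sigma^2\le q\le\sqrt{\ell/\rho}$, so the estimates below are uniform in $\eta$. In particular $K\ge(\frac12-o(1))\ell$, and
$$\tau\le\frac{4q^2}K=\frac{4\eta\sigma^2\ell}{225K}\le\frac{\eta\sigma^2}{20}.$$
The singular values of $X_0$ and $X_1$ lie between $(1-o(1))\sqrt q$ and $(3+o(1))\sqrt q$. Thus $\|X\|^2\le(18+o(1))q$.

*The constraint on $\tau$.* The $J\times J$ block of $S$ is $X'X$. By interlacing, $S$ has at least $|J|$ eigenvalues not exceeding $\|X\|^2$. Hence
$$\varepsilon_{g^o}\ge\varepsilon_0\ge\frac{(1-o(1))q}{1+18\rho q}\ge\frac{\sigma^2}{20}\ge\frac\tau\eta .$$

*The error of $g^o$.* We compare with a simple estimator that ignores inputs of the third kind. For $j\notin J$, estimate $w_j$ by the average target at $j$. These estimates have total squared error at most $\sigma^2d$ in expectation.

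Subtract their contribution from the targets of the second kind. What remains is $X_0w_J$ plus noise, whose covariance is at most $(1+o(1))\sigma^2I$ by (6). Least squares then estimates $w_J$ with expected squared error at most $(1+o(1))\sigma^2|J|/q$. Therefore
$$\varepsilon_{g^o}\le\tau+(2+o(1))\sigma^2\le3\sigma^2 .$$

*The error of $h^o$.* Knowing $\Psi'\bar t$ is equivalent to knowing $S^{-1}\Psi'\bar t$. Given $\bar x$, this is $w$ plus independent Gaussian noise, whose covariance we call $V$. Let $P$ be the coordinate projection onto the rows of $\Xi$ of the third kind. By (7), the $J\times J$ block of $V$ dominates $aB_0PB_0'$.

Let $s_{\min}$ denote the smallest singular value. For any $u\in\mathbb R^J$,
$$|PB_0'u|=|PGX(X'GX)^{-1}u|\ge\frac{s_{\min}(X_1)-\|I-G\|\,\|X\|}{\|X\|^2}\,|u|\ge\frac{1-o(1)}{18\sqrt q}\,|u| .$$
Since $a=q$, interlacing shows that $V$ has at least $|J|$ eigenvalues above $1/324-o(1)$. The posterior covariance of $w$ is $V(I+V)^{-1}$, so its trace is at least $(1/325-o(1))|J|$. Thus $\varepsilon_{h^o}-\tau\ge q/400$. □

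**Lemma 11** *As $\rho\to\infty$, there are undetached problems with $\varepsilon_{\hat f}\le(1+o(1))\sigma^2$ and $\varepsilon_b\ge\frac14-o(1)$.*

**Proof.** Take $K=\log\rho$, so that $q=\sigma^2$. Take $\nu_0=0$, $\nu_1=q\sqrt K$ and $a=1-1/\sqrt K$. Then $\tau\le\sigma^2/\sqrt K$. Using only inputs of the first kind and applying (5),
$$\varepsilon_{\hat f}\le\tau+q+2\sigma^2/K=(1+o(1))\sigma^2 .$$

As $d\to\infty$, the extreme singular values of $X$ tend to
$$\sqrt{1-a}\,(\sqrt{\nu_1}\pm\sqrt q)=\sigma(1\pm K^{-1/4}).$$
By (7), all $|J|$ singular values of $B_{\sigma^2}$ are $(1+o(1))/(2\sigma)$. The error that $r$ causes in the coordinates $J$ alone is then
$$\frac{1-\tau}d\,a\,\|B_{\sigma^2}\|_F^2=(1+o(1))\frac q{4\sigma^2}=\frac14+o(1).\qquad\square$$

**Remark.** In Lemmas 10 and 11 we may also take $m=d+1$, retaining the eigenfunction of one $z_\xi$. With probability tending to 1 it vanishes at every sampled input, and the predictors are then unchanged. The lower bounds on $\varepsilon_{h^o}/\varepsilon_{\hat f}$ and $\varepsilon_b/\varepsilon_{\hat f}$ persist, while $n\lambda_m/\sigma^2\to0$ as $d\to\infty$.

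## 6 Discussion

A finite-dimensional predictor can lose accuracy in three ways, and before the detaching point their worst cases have different sizes. Restricting the prediction to $\mathcal M$ costs at most a factor 2. Compressing the targets to $\Psi'\bar t$ raises the worst case to order $\sqrt{\rho\log\rho}$. Treating the truncated prior as correct raises it to about $\rho/4$.

The square-root law compares two suprema, and does not relate the two errors in each individual problem. The examples are constructed, and the constants in Lemmas 9 and 10 are far from optimized. They are consistent with the good behaviour reported for a one-dimensional Matérn process by Ferrari Trecate et al. The larger noise parameter in Theorem 7 is likewise a safeguard against the worst case, and can do harm in benign problems.

We have not determined the leading constants in Theorem 7. Our example for $h^o$ has constant prior variance but is not translation invariant. It remains open here whether $h^o$ has bounded loss before the detaching point for stationary processes on a torus with uniform inputs.
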